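# Local minimizers of the $q$-ratio sparsity: their number and a transition at $q=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the landscape of $q$-ratio sparsity minimization depends on $q$ for an $m\times N$ Gaussian matrix. We derive an exact formula for the expected number of local minimizers. When $m$ is proportional to $N$, this number is exponential for every finite $q>1$, with a rate asymptotic to $2/q$ as $q\to\infty$. Local minimizers protected by a barrier behave differently. In a regime where the true signal is the unique global minimizer, they form $e^{\Theta(m)}$ wells if $1<q\le2$, but only $\Theta(N)$ wells if $q>2$.

**Keywords:** Compressive sensing, $q$-ratio sparsity, local minimizers, landscape complexity, Gaussian matrices

**Mathematics Subject Classification:** 94A12, 90C26, 60D05.

## 1 Introduction

The basic task of compressive sensing is to reconstruct a sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A\in\mathbb R^{m\times N}$ and $m<N$ [4]. Building on the sparsity measure of Lopes [7], Zhou and Yu [19] proposed the scale invariant model

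$$\min_z\ s_q(z):=\left(\frac{\|z\|_1}{\|z\|_q}\right)^{\frac q{q-1}}\quad\text{subject to}\quad Az=y. \tag{1}$$

It contains $\ell_1/\ell_2$ minimization as the case $q=2$.

Most of the theory of (1) concerns the true signal. Conditions for $x$ to be a local minimizer appear in [11, 17, 18], and conditions for it to be the global minimizer appear in [17, 18, 19]. Less is known about the other local minimizers. Tao and Zhang [13] showed for $q=2$ that they use linearly independent columns of $A$. Tao, Zhang and Zhao [14] proved strong NP-hardness for every $1<q<\infty$, a worst-case result that does not distinguish between finite exponents.

Zhou and Yu observed in a small example that the number of local minimizers changes with $q$. They also invoked non-convexity and local minimizers to explain why intermediate exponents performed best in their experiments. This leads to our question: *how do the number of local minimizers of (1), and the barriers around them, depend on $q$?* We know of no earlier study of this dependence.

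Our contribution, for Gaussian $A$, has three parts.

1. We compute the expected number of local minimizers exactly, and show that it decreases in $q$ on $[2,\infty)$.
2. For $m/N\to\delta\in(0,1)$ we determine its exponential rate. The rate is positive for all finite $q>1$ and is asymptotic to $2/q$, whatever $\delta$ is.
3. We show that the number of wells of fixed relative depth drops from exponential to linear as $q$ passes $2$.

Several ideas come from elsewhere. First moment counts are standard for smooth random landscapes [2], and variational formulas over measures occur in [8]. Wang, Díaz and Jiang [15] found spurious minima of a nonsmooth empirical risk near saddles of the population risk, in fixed dimension. Our results for $q>2$ show a related contrast between fine and coarse landscapes. Our notion of depth is a multiplicative version of Hajek's [5]. The proofs use the pigeonhole argument of discrepancy theory [12], the quotient property [16], and Milman's proof of Dvoretzky's theorem [9].

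Section 2 introduces wells and their basic properties. Section 3 counts local minimizers, Section 4 counts wells, and Section 5 concludes.

Throughout, $A$ has independent $\mathcal N(0,1/m)$ entries and $y\ne0$. Unless stated otherwise, $1<q<\infty$. We put

$$p=\frac q{q-1},\qquad R(z)=\frac{\|z\|_1}{\|z\|_q}=s_q(z)^{1/p}.$$

For an index set $S$, $z_S$ is the restriction of $z$, extended by zero when convenient, and $A_S$ is the corresponding column submatrix. The standard normal density is $\varphi$, and $P(t)=\int_{-t}^t\varphi$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Local minimizers and wells

Let $\mathcal F=\{z:Az=y\}$ and $V=\{z:Az\in\mathbb Ry\}$. By scale invariance, a local minimizer of $R$ on $\mathcal F$ is also one on $V$. Likewise, a path in $V_+=\{z:Az=ty,\ t>0\}$ rescales to a path in $\mathcal F$ with the same values of $R$. We write $M_q$ for the number of strict local minimizers of (1).

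**Definition 1.** Let $0<\epsilon\le1$. A point $z\in\mathcal F$ is *$\epsilon$-deep* if it minimizes $R$ on its connected component in
$$\{v\in\mathcal F:R(v)<(1+\epsilon)R(z)\}.$$
This component is then called an *$\epsilon$-well*. The number of $\epsilon$-wells is $W_q(\epsilon)$.

Thus a path from an $\epsilon$-deep point to a better point must first raise $R$ by the factor $1+\epsilon$.

**Proposition 1.** *Suppose that any $m$ columns of $A$ are independent, as holds almost surely.*

*(a) If two $\epsilon$-deep points $z,z'$ are joined by a path in $V_+$ on which $R<(1+\epsilon)\max\{R(z),R(z')\}$, they have the same well.*

*(b) Every local minimizer of $R$ on $V\setminus\{0\}$ is $m$-sparse.*

*(c) Let $\mathcal P$ be an affine hyperplane of $V$ with $0\notin\mathcal P$, and let $U\subset\mathcal P$ be compact and nonempty. If $R\ge(1+\epsilon)\min_UR$ on the boundary of $U$ in $\mathcal P$, then $\mathbb RU$ contains an $\epsilon$-well.*

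**Remark.** Part (b) follows the argument given for $q=2$ in [13, Theorem 5].

**Proof.** (a) Say $R(z')\le R(z)$. Then $z'$ lies in the well of $z$. Hence $R(z')=R(z)$ and the two components coincide.

(b) The codimension of $V$ is $m-1$. If $\|z\|_0>m$, there is therefore a nonzero $u\in V$, supported in $\operatorname{supp}z$, with $\langle\operatorname{sign}z,u\rangle=0$. For small $\tau>0$ we have $\|z\pm\tau u\|_1=\|z\|_1$. By strict convexity, one of the two signs increases the $\ell_q$ norm.

(c) A minimizer $z$ of $R$ on $U$ is interior, so it is a local minimizer on $V$. By (b), $Az=ty$ with $t\ne0$. The component of $z/t$ in Definition 1 cannot meet the boundary of the cone $t^{-1}\mathbb R_{>0}U$. It thus stays inside this cone, where $z/t$ minimizes $R$. ∎

## 3 Expected number of local minimizers

For $z\in\mathbb R^m\setminus\{0\}$ define

$$\beta(z)=\frac{\|z\|_1}{\|z\|_q^q},\qquad w_i=\beta(z)|z_i|^{q-1},\qquad D_q(z)=\sum_{i=1}^m(1-w_i)^2 .$$

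Let $\zeta\in\mathbb R^m$ and $\xi\in\mathbb R^{N-m}$ be independent standard Gaussian vectors, and put

$$\Pi_q=\mathbb E\exp\left(-\tfrac12D_q(\zeta)\|\xi\|_\infty^2\right).$$

**Theorem 1** (Exact count). *Let $2\le m<N$. For fixed $y\neq0$,*
$$\mathbb EM_q=\binom Nm\Pi_q ,$$
*and this quantity is strictly decreasing in $q\in[2,\infty)$. If instead $y=Ax$ for a fixed nonzero $k$-sparse $x$, then $\mathbb EM_q\ge\binom{N-k}m\Pi_q$.*

**Remark.** The two ends of the range are elementary. For $0<q\le1$, every basic solution $A_S^{-1}y$, $|S|=m$, is a strict local minimizer, because $s_q$ has infinite slope at a zero entry. For $q=\infty$, let $z$ be a strict local minimizer with largest entry $z_i$. Then $z/z_i$ is the unique solution of the convex problem $\min\{\|v\|_1:v\in V,\ v_i=1\}$. Hence $M_\infty\le N$.

**Proof.** Rescale $A$ to have standard entries. By Proposition 1(b), the candidates are the $\binom Nm$ basic solutions $z_S=A_S^{-1}y$. Almost surely each has support exactly $S$. Fix $S$ and set
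$$g_i=\operatorname{sign}(z_i)(1-w_i)\quad(i\in S),\qquad \lambda=A_S^{-T}g .$$
Up to a positive factor, the derivative of $R$ at $z$ in a direction $h\in\ker A$ is
$$\langle g,h_S\rangle+\|h_{S^c}\|_1=\|h_{S^c}\|_1-\langle A_{S^c}^T\lambda,h_{S^c}\rangle .$$
The vector $h_{S^c}$ parametrizes $\ker A$. So $z$ is a strict local minimizer if $\|A_{S^c}^T\lambda\|_\infty<1$, and is not a local minimizer if this norm exceeds $1$.

Since $\langle\lambda,y\rangle=\langle g,z_S\rangle=0$, we may view $\lambda$ as a vector of $y^\perp\cong\mathbb R^{m-1}$. Projecting the columns of $A_S$ onto $y^\perp$ gives a standard Gaussian $(m-1)\times m$ matrix $G$ with $Gz_S=0$ and $G^T\lambda=g$.

Write $G=(GG^T)^{1/2}O$. The matrix $O$ has uniformly distributed orthonormal rows and is independent of $GG^T$. It determines $\pm g$, and $\|Og\|_2^2=\|g\|_2^2$ has the law of $D_q(\zeta)$. For a fixed unit vector $a$, the variable $1/(a^T(GG^T)^{-1}a)$ is chi-squared with two degrees of freedom [10, Section 3.2]. As $\lambda=(GG^T)^{-1/2}Og$, we get
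$$\|\lambda\|_2^2\overset d=D_q(\zeta)/\chi_2^2$$
with independent numerator and denominator. Given $A_S$, the vector $A_{S^c}^T\lambda$ has the law of $\|\lambda\|_2\,\xi$. The formula now follows from $\mathbb P(\chi_2^2>v)=e^{-v/2}$.

For monotonicity, put $\nu_i=|z_i|^q/\|z\|_q^q$. Then $\partial_q\ln w_i=\ln|z_i|-\sum_j\nu_j\ln|z_j|$, and hence
$$\partial_qD_q(z)=2\|z\|_1\operatorname{Cov}_\nu\left(\beta(z)|z_i|^{q-2}-|z_i|^{-1},\ \ln|z_i|\right).$$
For $q\ge2$ both arguments are strictly increasing in $|z_i|$. The covariance is therefore positive unless all $|z_i|$ agree.

Finally, let $y=Ax$ and take $S$ disjoint from $\operatorname{supp}x$. Then $y$ is independent of $A_S$, so $\|\lambda\|_2$ has the same law as before. Given $(A_S,y)$, the relation $\lambda\perp y$ shows that $A_{S^c}^T\lambda$ has the law of the projection of $\|\lambda\|_2\xi$ onto $x^\perp$. By Anderson's inequality [1], decreasing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set. Each such $S$ thus contributes at least $\Pi_q$. ∎

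Next we find the growth rate. For a probability density $f$ on $(0,\infty)$ with all moments finite, let $\beta_f=\int uf\big/\int u^qf$ and
$$\mathcal E_t(f)=\int f\ln\frac f{2\varphi}+\frac{t^2}2\int(1-\beta_fu^{q-1})^2f .$$
Write $H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$.

**Theorem 2** (Growth rate). *Let $y\neq0$ be deterministic and $m/N\to\delta\in(0,1)$. Then $N^{-1}\ln\mathbb EM_q$ converges to*
$$\Sigma(q,\delta)=H(\delta)+\sup_{t>0,\ f}\left\{(1-\delta)\ln P(t)-\delta\,\mathcal E_t(f)\right\}.$$
*Moreover, $\Sigma(q,\delta)>0$ for every $1<q<\infty$, and*
$$\lim_{q\downarrow1}\Sigma(q,\delta)=H(\delta),\qquad\lim_{q\to\infty}q\,\Sigma(q,\delta)=2 .$$

**Remark.** By Theorem 1, $\Sigma(q,\delta)$ is also a lower bound for the rate when $y=Ax$ with a fixed $o(N)$-sparse $x\neq0$.

**Proof.** *Step 1: the limit.* Fix $t$ and $f$ with $\mathcal E_t(f)<\infty$. Change the density of each $|\zeta_i|$ from $2\varphi$ to $f$. The law of large numbers, applied to $D_q(\zeta)/m$ and to the log-likelihood ratio, gives
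$$\Pi_q\ge P(t)^{N-m}\,\mathbb Ee^{-t^2D_q(\zeta)/2}\ge P(t)^{N-m}e^{-m\mathcal E_t(f)-o(m)} .$$
This is the required lower bound. In particular $\Pi_q\ge e^{-CN}$.

For the upper bound we may assume $\|\zeta\|_\infty,\|\xi\|_\infty\in[1/N,N]$, since the complement has superexponentially small probability. Then $N^{-q-2}\le\beta(\zeta)\le N^{q+2}$. Put $\omega=1+N^{-2}$. Divide the ranges of $\beta(\zeta)$ and $\|\xi\|_\infty$ into polynomially many intervals $[b,\omega b]$ and $[t,\omega t]$. By concavity, $P(\omega t)\le\omega P(t)$. Hence, for some $b$ and some $t\le N$,
$$\Pi_q\le N^CP(t)^{N-m}Z,\qquad Z=\mathbb E\left[e^{-t^2D_q(\zeta)/2}\,1_{\{b\le\beta(\zeta)\le\omega b\}}\right].$$

Let $Q$ be the law of $(|\zeta_i|)_i$ reweighted by this integrand, and let $f$ be its one-coordinate marginal. Superadditivity of relative entropy with respect to a product measure gives
$$-\ln Z\ge m\int f\ln\frac f{2\varphi}+\frac{mt^2}2d^2,\qquad d^2=\mathbb E_Q(1-w_1)^2 .$$
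Since $Z\geq e^{-CN}$, we have $td=O(1)$. Averaging $b\|\zeta\|_q^q\le\|\zeta\|_1\le\omega b\|\zeta\|_q^q$ under $Q$ shows that $\beta_f\in[b,\omega b]$. The triangle inequality in $L^2(Q)$ then yields
$$\left(\int(1-\beta_fu^{q-1})^2f\right)^{1/2}\le\omega d+N^{-2}.$$
Thus $-\ln Z\ge m(\mathcal E_t(f)-o(1))$, which proves convergence.

Clearly $\Sigma\le H(\delta)$. Taking $f=2\varphi$, letting $q\downarrow1$ and then $t\to\infty$, gives the limit at $q=1$.

*Step 2: a reformulation.* For $t,\beta>0$ let
$$T(u)=u+t(1-\beta u^{q-1}),\qquad I=\int_0^\infty2\varphi(T(u))\,du .$$
The equality $\beta=\beta_f$ is equivalent to
$$\int u\,(T(u)-u)f(u)\,du=0. \tag{2}$$
Under (2), the cross term in $T^2$ integrates to zero, so
$$\mathcal E_t(f)=\int f\ln\frac f{2\varphi(T)}\ge-\ln I .$$
Concavity of the logarithm now gives
$$\Sigma\le\sup_{t,\beta}\ \ln\left(P(t)+I\right). \tag{3}$$
In the other direction, choose $t$ with $P(t)=1-\delta$. Then every pair $f,\beta$ satisfying (2) gives
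$$\Sigma\ge-\delta\int f\ln\frac{\delta f}{2\varphi(T)} . \tag{4}$$

*Step 3: positivity for $q\le2$.* Keep this $t$. Let $0<\beta<\beta_*$, where $\beta_*=\infty$ for $q<2$ and $\beta_*=1/t$ for $q=2$. Then $T$ is convex, $T(0)=t$, $T'<1$, and $T$ grows linearly at infinity. Its increasing branch covers $[t,\infty)$, so $I>1-P(t)=\delta$.

The integral $\int u(T-u)\varphi(T)\,du$ is continuous in $\beta\in[0,\beta_*)$ and positive at $0$. It tends to $-\infty$ as $\beta\uparrow\beta_*$. Indeed, its integrand is positive only for $u<\beta^{-1/(q-1)}$, where it is at most $tu$, while the interval $\{t+1\le T\le t+2\}$ has length at least one and moves to infinity. So for some $\beta$ the density $f=2\varphi(T)/I$ satisfies (2). By (4), $\Sigma\ge\delta\ln(I/\delta)>0$.

*Step 4: lower bounds for $q>2$.* Now $T$ is concave and has one positive zero $a$. We use $a\in(0,\infty)$ as the parameter in place of $\beta$. With $r=(u/a)^{q-2}$,
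$$T=u+t-(1+t/a)\,ur,\qquad T'=1-(q-1)(1+t/a)\,r, \tag{5}$$
and therefore
$$(1-r)(u+t)\le T\le u+t\qquad(0\le u\le a). \tag{6}$$

Keep $P(t)=1-\delta$ and let $a\to\infty$. The estimates in this step are uniform in $q\ge q_0$, for any fixed $q_0>2$. Let $I_0,I_1$ be the integrals of $2\varphi(T)$ over
$$E_0=(0,a/2],\qquad E_1=\{u>a/2:|T(u)|\le\sqrt a\},$$
and let $f_0,f_1$ be the corresponding normalized densities.

By (6), $I_0\ge\delta-2e^{-a^2/8}$. Since $T(u)\to u+t$ pointwise, (6) and dominated convergence give
$$\int u(T-u)f_0\to b_0:=\frac{2t}\delta\int_0^\infty u\,\varphi(u+t)\,du>0 .$$

On $E_1$, (5) gives $r=1+O(a^{-1/2})$. Hence $u\sim a$ and $-T'\sim q-2$ there. For large $a$ we have $T(a/2)>\sqrt a$, so $T$ maps $E_1$ bijectively onto $[-\sqrt a,\sqrt a]$. It follows that
$$I_1\sim\frac2{q-2},\qquad\int u(T-u)f_1\sim-a^2 .$$

Thus $f=(1-\theta)f_0+\theta f_1$ satisfies (2) for some $\theta\sim b_0/a^2$. By (4),
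$$\Sigma\ge\delta(1-\theta)\ln\frac{I_0}{\delta(1-\theta)}+\delta\theta\ln\frac{I_1}{\delta\theta}\ge\delta\theta\left(1+\ln\frac2{(q-2)\delta\theta}-o(1)\right).$$
For fixed $q$ this is positive once $a$ is large. For $q\to\infty$, the choice $a^2=b_0\delta q/2$ gives $\Sigma\ge(2-o(1))/q$.

*Step 5: the upper bound as $q\to\infty$.* Here $t,a>0$ are arbitrary. Fix $\eta\in(0,1)$. By (5), the region $r\ge\eta$ contributes at most $2/((q-1)\eta-1)$ to $I$ when $q$ is large. Where $r<\eta$, (6) and the mean value theorem give
$$\varphi(T)\le\varphi(u+t)+r\,\psi(u+t),\qquad\psi(v)=v^2\varphi((1-\eta)v).$$
Integrate over $[0,a]$, splitting the last term at $a/2$. With $v=a+t$ and $\chi(v)=v\sup_{v'\ge v/2}\psi(v')$, we obtain
$$P(t)+I\le P(v)+\frac{2\chi(v)}{q-1}+C_\eta2^{-q}+\frac2{(q-1)\eta-1}.$$
The function $\chi$ is bounded and tends to zero at infinity, while $P$ is bounded away from one on bounded sets. So the first two terms sum to at most $1+o(1/q)$, uniformly in $v$. By (3), $\limsup q\Sigma\le2/\eta$. Letting $\eta\uparrow1$ completes the proof. ∎

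## 4 Analysis of the wells

In this section $m\to\infty$, $N\ge4m$ and $\ln N=o(m)$. "With high probability" means with probability tending to one. Put
$$L=\ln(eN/m),\qquad n=m/L,\qquad k_q=n^{\min\{1,\,p/2\}} .$$

By [19, Proposition 3], a nonzero $k$-sparse $x$ is the unique solution of (1) with $y=Ax$ whenever
$$k<3^{-p}\min_{h\in\ker A\setminus\{0\}}s_q(h).$$
This minimum has order $k_q$, see (9) below. We consider signals whose sparsity is of that order.

**Theorem 3** (Transition at $q=2$). *Fix $1<q<\infty$ and $\kappa>0$. There are positive constants $c_0(q)$, $C_0(q,\kappa)$ and $\epsilon_0(q,\kappa)$ with the following property. Let $N\ge C_0m$ and $y=Ax$, where $x$ is a deterministic $k$-sparse vector with*
$$\kappa k_q\le s_q(x)\le k\le c_0k_q .$$
*Then, for each fixed $0<\epsilon\le\epsilon_0$, with high probability $x$ is the unique global minimizer of (1) and*
$$\begin{aligned}e^m&\le W_q(\epsilon)\le e^{Cm}&&\text{if }1<q\le2,\\ N-k&\le W_q(\epsilon)\le2N+1&&\text{if }2<q<\infty,\end{aligned}$$
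*where $C=C(q,\epsilon)$.*

**Remark.** Signals with $\lfloor c_0k_q\rfloor$ nonzero entries of equal magnitude qualify, with $\kappa=c_0/2$. For $q>2$ one may take $C_0=4$, and the upper bound holds for every fixed nonzero $o(n)$-sparse $x$. Note that $k_q$ has the full order $m/\ln(eN/m)$ exactly when $q\le2$. The exponents with the strongest guarantee from [19] are thus the ones with exponentially many wells.

### 4.1 Preliminary bounds

We use three standard facts.

The first is Stechkin's inequality [4, Chapter 2]. For $a<b$, deleting the $j$ largest entries of $u$ leaves a vector of $\ell_b$ norm at most $j^{1/b-1/a}\|u\|_a$.

Second, with high probability the restricted isometry constant of $A$ of order $\lfloor cn\rfloor$ is at most $1/2$ [4, Chapter 9]. Splitting $u$ into blocks of this size, in decreasing order of magnitude, gives for all $u$
$$\|u\|_2\le C\left(\|Au\|_2+\frac{\|u\|_1}{\sqrt n}\right),\qquad\|Au\|_2\le C\left(\|u\|_2+\frac{\|u\|_1}{\sqrt n}\right). \tag{7}$$

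The third is the quotient property ([16], [4, Section 11.3]). For a fixed set $J$ with $|J|\le N/2$, with probability at least $1-e^{-cm}$, every $b\in\mathbb R^m$ has a representation
$$b=Ad,\qquad d_J=0,\qquad\|d\|_1\le C\sqrt n\,\|b\|_2 . \tag{8}$$
By (7), such a $d$ also satisfies $\|d\|_2\le C\|b\|_2$.

These facts imply that, with high probability,
$$ck_q\le\min_{h\in\ker A\setminus\{0\}}s_q(h)\le Ck_q . \tag{9}$$
Indeed, (7) gives $s_2(h)\ge cn$ on the kernel. The lower bound follows from $s_q\ge s_2$ when $q\le2$, and from $\|h\|_q\le\|h\|_2$ when $q>2$.

For the upper bound take $h=1_J-d$, where $d$ represents $A1_J$ as in (8). Choose $|J|=\lceil n\rceil$ for $q\le2$ and $|J|=1$ for $q>2$. Then $\|h\|_1\le C\sqrt{n|J|}$ and $\|h\|_q\ge|J|^{1/q}$, which gives (9).

For small $c_0$, (9) proves the assertion of Theorem 3 about the global minimizer.

**Proposition 2.** *Fix $q$ and $\epsilon$. With high probability, simultaneously for all $y\ne0$, every $\epsilon$-deep point satisfies $R(z)\le Ck_q^{1/p}$, and*
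$$W_q(\epsilon)\le e^{Cm}\ \ (q\le2),\qquad W_q(\epsilon)\le N^C\ \ (q>2).$$
*Here $C=C(q,\epsilon)$.*

**Proof.** Let $z$ be $\epsilon$-deep, let $h$ minimize $R$ on $\ker A\setminus\{0\}$, and suppose that $R(h)<R(z)$. By convexity we can choose the sign of $h$ so that $\|z+\tau h\|_q\ge\|z\|_q$ for all $\tau\ge0$. Then also $\tau\|h\|_q\le2\|z+\tau h\|_q$, and so
$$R(z+\tau h)\le R(z)+2R(h).$$
As $\tau\to\infty$, the left side tends to $R(h)<R(z)$. Since $z$ is $\epsilon$-deep, this forces $R(z)\le2R(h)/\epsilon$. Now (9) gives the first claim.

Choose one minimizer from each well and normalize it to $\|\bar z\|_q=1$. These points are $\epsilon/2$-separated in $\ell_q$. Otherwise the segment between two of them has $\ell_q$ norm at least $1-\epsilon/4$, and Proposition 1(a) identifies their wells.

Let $q\le2$. Then $\|\bar z\|_1\le Cn^{1/p}$, so each $\bar z$ is within $\epsilon/8$ of its best $j$-term approximation for a common $j\le\min\{Cn,N\}$. The approximations are $\epsilon/4$-separated. A volume estimate on each support bounds their number by $\binom Nj(1+8/\epsilon)^j\le e^{Cm}$.

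Let $q>2$. Then $\|\bar z\|_1\le C\sqrt n$, so the vectors $A\bar z$ lie on a segment of length $C\sqrt n$. Divide it into pieces of length one. Within one piece, (7) bounds the $\ell_2$ norms of the differences from a fixed member by $C$. By Stechkin's inequality, the preceding count applies to these differences with a constant $j$. This gives the bound $N^C$. ∎

### 4.2 The case $1<q\le2$

It remains to prove the lower bound. We find many vectors with entries in $\{0,\pm1\}$ that almost lie in the kernel, and show that there is a well near each of them.

Let $K$ be a large constant. Constants $c,C$ in this subsection depend only on $q$ and $\kappa$. Set
$$\ell=\lceil Kn\rceil,\qquad\sigma=c_1K^{-2},\qquad\rho=c_2K^{-3p},\qquad\theta=c_3\rho .$$
The constants $c_1,c_2,c_3$ are chosen small, in this order, independently of $K$. We then choose $K$, and finally $C_0$. Thus $L$ is as large as we need, and in particular $2\ell+\lceil n\rceil\le m/2$.

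Since $x$ is the global minimizer, scale invariance and continuity give
$$\|z\|_q\le(\kappa n)^{-1/p}\|z\|_1\qquad(z\in V). \tag{10}$$

*Step 1: pigeonhole.* Fix $\ell$ disjoint blocks, each consisting of $B=\lfloor N/m\rfloor$ indices outside $\operatorname{supp}x$. Let $X$ be the indicator vector of one uniformly chosen index from each block, and let $X'$ be an independent copy. Write $\nu$ for the law of $v=X-X'$, and put $S=\operatorname{supp}v$.

By (7), $\|AX\|_2\le CK\sqrt n$. The ball of this radius can be partitioned into at most $(CK/\theta)^m$ sets of diameter at most $\theta\sqrt n$. By the Cauchy–Schwarz inequality,
$$\nu\left(\|Av\|_2\le\theta\sqrt n\right)\ge\pi_0:=\left(\frac\theta{CK}\right)^m. \tag{11}$$
If $|S|<\ell$, then $X$ and $X'$ agree in more than half of the blocks. Hence
$$\nu(|S|<\ell)\le2^\ell B^{-\ell/2}\le e^{-Km/4}.$$
This is $o(\pi_0)$ for large $K$, because $\theta$ is a constant times a fixed power of $K$.

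*Step 2: conditioning.* Call $v$ *regular* if
$$\operatorname{dist}\left(Au,\operatorname{span}(y,A_J)\right)\ge\sigma\|u\|_2$$
for every $u\perp v$ supported in $S$ and every $J\subset S^c$ with $|J|=\lceil n\rceil$.

A standard Gaussian $m'\times r$ matrix with $m'\ge r\ge2$ satisfies
$$\mathbb P(\sigma_{\min}\le\tau)\le\left(\frac{e\sqrt{m'}\,\tau}{m'-r+1}\right)^{m'-r+1},$$
see [3] and [6, Proposition A.3].

Fix $v$ with $|S|\ge\ell$. The vector $Av$, the restriction of $A_S$ to $v^\perp$, and the pair $(y,A_{S^c})$ are independent. We apply the last bound after projecting away from $\operatorname{span}(y,A_J)$, so that $m'-r+1\ge m/2$. There are at most $e^{Cm}$ sets $J$. Therefore $v$ fails to be regular with probability at most $(C\sigma)^{m/2}$. Independently, $\|Av\|_2\le\theta\sqrt n$ has probability at most $(C\theta)^m$.

The expected $\nu$-mass of the vectors with $|S|\ge\ell$ for which both events occur is thus at most $(C\theta\sqrt\sigma)^m$. This is at most $e^{-m}\pi_0$ if $c_1$ is small.

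Call $v$ *good* if it is regular, $|S|\ge\ell$ and $\|Av\|_2\le\theta\sqrt n$. By Step 1 and Markov's inequality, with high probability the good vectors have $\nu$-mass at least $\pi_0/2$.

*Step 3: a well near each good vector.* For good $v$ let
$$U=\{z=v+u\in V:\ u\perp v,\ \|u_{S^c}\|_1\le\rho n\}.$$
Apply (8) with the union of the blocks as the excluded set. This gives $d$, supported outside the blocks, with
$$A(v+d)=0,\qquad\|d\|_1\le C\theta n,\qquad\|d\|_2\le C\theta\sqrt n .$$
By interpolation, $\|d\|_q\le C\theta n^{1/q}$. For small $c_3$ we have $v+d\in U$ and
$$s_q(v+d)\le|S|\left(1+\frac{C\theta n}{|S|}\right)^p\le|S|+\frac{\rho n}2. \tag{12}$$

Now take any $z=v+u\in U$. Let $J\subset S^c$ index the $\lceil n\rceil$ largest entries of $u_{S^c}$, and put $u'=u_{(S\cup J)^c}$. Stechkin's inequality and (7) give $\|Au'\|_2\le C\rho\sqrt n$. Since $Au_S+Av+Au'\in\operatorname{span}(y,A_J)$, regularity yields
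$$\|u_S\|_2\le CK^2\rho\sqrt n . \tag{13}$$
So $U$ is compact and $\|u\|_1\le CK^3\rho n$. Applying (10) to $u-d\in V$ gives $\|u\|_q\le CK^3\rho n^{1/q}$.

Young's inequality, applied to $\|z\|_1=s_q(z)^{1/p}\|z\|_q$, shows that
$$s_q(z)\ge\sum_i\phi(|z_i|),\qquad\phi(t)=pt-(p-1)t^q .$$
We have $\phi(1)=1$ and $\phi'(1)=0$. Since $q\le2$, it follows that $\phi(t)\ge1-C(t-1)^2$ for all $t\ge0$. On the boundary of $U$ we have $\|u_{S^c}\|_1=\rho n$, and hence
$$s_q(z)\ge|S|+n\left(p\rho-CK^4\rho^2-CK^{3q}\rho^q\right)\ge|S|+\rho n .$$
The last step holds for small $c_2$, since $p\ge2$ and $p(q-1)=q$.

Compare this with (12), using $|S|\le3Kn$. Proposition 1(c) gives an $\epsilon$-well inside $\mathbb RU$ for every $\epsilon\le\epsilon_0:=c\rho/K$.

*Step 4: counting.* Fix a well and a minimizer $z$ in it. By Proposition 1(b), $z$ is $m$-sparse. Suppose that this well arises from the good vector $v=X-X'$. By (13), $\|u_S\|_2^2\le\ell/4$ on $U$, so $z$ vanishes on at most $\ell/4$ indices of $S$. At least $\ell/2$ indices of $S$ were selected by $X$. Thus $X$ selects at least $\ell/4$ indices of $\operatorname{supp}z$.

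The number of indices of $\operatorname{supp}z$ selected by $X$ is a sum of independent Bernoulli variables with mean at most $m/B$. By the Chernoff bound, each well accounts for $\nu$-mass at most
$$\left(\frac{4em}{B\ell}\right)^{\ell/4}\le e^{-L\ell/8}\le e^{-Km/8}.$$
Hence $W_q(\epsilon)\ge\frac12\pi_0e^{Km/8}$, which exceeds $e^m$ when $K$ is large. ∎

### 4.3 The case $2<q<\infty$

The key fact is that the $\ell_1$ cost of prescribing a few entries of a kernel vector is almost Euclidean. Choose integers $j\to\infty$ with $j\ln N=o(m)$. Then $j=o(n)$.

**Proposition 3.** *With high probability, there are numbers $\tau_J\in[c\sqrt n,C\sqrt n]$ such that*
$$F_J(a):=\min\{\|h\|_1:h\in\ker A,\ h_J=a\}=(1+o(1))\,\tau_J\|a\|_2,$$
*uniformly over all $J$ with $|J|=j$ and all $a\in\mathbb R^J$.*

**Proof.** We have $F_J(a)=\|a\|_1+\|A_Ja\|_*$, where
$$\|b\|_*=\min\{\|d\|_1:Ad=b,\ d_J=0\}.$$
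This norm depends only on $A_{J^c}$. By (8) and a union bound, $\|\cdot\|_*\le C\sqrt n\|\cdot\|_2$ for all $J$.

Fix $J$ and condition on a matrix $A_{J^c}$ with this property. For unit $a$, the mean $\tau_J$ of $\|A_Ja\|_*$ does not depend on $a$ and is at most $C\sqrt n$. Gaussian concentration gives
$$\mathbb P\left(\left|\|A_Ja\|_*-\tau_J\right|>\eta\sqrt n\right)\le2e^{-c\eta^2m}.$$
Take a union bound over an $\eta$-net of size $(3/\eta)^j$ and over at most $N^j$ sets $J$, with $\eta\to0$ slowly. The estimate extends from the net to the sphere, because (7) gives $\|A_Ja\|_*\le C\sqrt n\|a\|_2$.

Since $\|a\|_1\le\sqrt j\|a\|_2$, we obtain $F_J(a)=(\tau_J+o(\sqrt n))\|a\|_2$. Finally, (7) gives $F_J(a)\ge c\sqrt n\|a\|_2$, so $\tau_J\ge c\sqrt n$. ∎

We record two consequences of (7). Since $p<2$, we have $k=o(n)$. Every $h\in\ker A$ therefore satisfies $\|h_{\operatorname{supp}x}\|_1\le\sqrt k\|h\|_2=o(1)\|h\|_1$. Thus
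$$\|tx+h\|_1\ge(1-o(1))\left(|t|\|x\|_1+\|h\|_1\right). \tag{14}$$
Also, if $J$ contains the $j-1$ largest entries of $h\in\ker A$, then $q>2$ gives
$$\|h_{J^c}\|_q\le(j-1)^{1/q-1/2}\|h\|_2=o(1)\frac{\|h\|_1}{\sqrt n}. \tag{15}$$

For each $i$, let $h^{(i)}$ be a kernel vector of least $\ell_1$ norm with $i$-th entry equal to one. By (7) and Proposition 3, $\|h^{(i)}\|_1$ has order $\sqrt n$.

*Upper bound.* We join every $\epsilon$-deep point $z$ to a positive multiple of one of the $2N+1$ vectors
$$x,\ \pm h^{(1)},\dots,\pm h^{(N)}.$$
The path will lie in the closure of $V_+$, avoid zero, and satisfy $R\le(1+o(1))R(z)$.

This suffices. If two deep points lead to the same vector, concatenate their paths. Adding a sufficiently small positive multiple of $x$ moves the resulting path into $V_+$, and Proposition 1(a) shows that the two wells coincide.

Write $z=x+h$, where we may assume $h\neq0$. The point $z/(\|x\|_1+\|h\|_1)$ lies on the segment between $x/\|x\|_1$ and $\hat h=h/\|h\|_1$. By (14), its $\ell_q$ norm is at least $(1-o(1))/R(z)$. By convexity we can move to one endpoint without decreasing the $\ell_q$ norm, while the $\ell_1$ norm stays at most one. If this endpoint is $x/\|x\|_1$, we are done.

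Otherwise we reach $\hat h$. Let $J$ index its $j$ largest entries and put $a=\hat h_J$. Proposition 2 gives $R(z)\le C\sqrt n$. Hence (15) and Proposition 3 imply
$$\|a\|_q\ge\frac{1-o(1)}{R(z)},\qquad\tau_J\|a\|_2\le1+o(1).$$

Let $a_i$ be an entry of largest magnitude. Shrink all other entries proportionally to zero, and increase $|a_i|$ so that $\|a\|_2$ stays fixed. This transfers squared mass to the largest entry. Since $t\mapsto t^{q/2}$ is convex, the $\ell_q$ norm does not decrease. Along this arc $F_J\le1+o(1)$, by Proposition 3.

Lift the vertices of a sufficiently fine inscribed polygon to kernel vectors of $\ell_1$ norm at most $1+o(1)$, lifting the first vertex to $\hat h$. Join consecutive lifts by segments. On this path the $\ell_1$ norm is at most $1+o(1)$ and the $\ell_q$ norm is at least $(1-o(1))\|a\|_q$.

The last lift has $i$-th entry $\pm\|a\|_2$. Join it by a segment to $\pm\|a\|_2h^{(i)}$. On this segment the $\ell_1$ norm does not increase, and the $\ell_q$ norm is at least $\|a\|_2\ge\|a\|_q$. This completes the path.

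*Lower bound.* Fix $i\notin\operatorname{supp}x$, let $e_i$ be the $i$-th unit vector, and put $\tau=\|h^{(i)}\|_1$. For $h\in\ker A$ with $h_i=1$, let $J$ consist of $i$ and the indices of the $j-1$ largest other entries. Since $\tau\le F_J(e_i)$, Proposition 3 gives
$$\|h\|_1\ge(1-o(1))\,\tau\|h_J\|_2\ge(1-o(1))\,\tau\sqrt{1+\|h_{J\setminus\{i\}}\|_q^2}.$$
The function $t\mapsto\sqrt{1+t^2}$ is 1-Lipschitz, so (15) upgrades this to
$$\|h\|_1\ge(1-o(1))\,\tau\sqrt{1+\|h-e_i\|_q^2}. \tag{16}$$
In particular, $\|h^{(i)}-e_i\|_q=o(1)$.

By hypothesis, $R(x)\ge\kappa^{1/p}\sqrt n$. So there is a constant $r\in(0,1/2]$, independent of $i$, with $R(x)\ge r\tau$. Let
$$U=\{z\in V:z_i=1,\ \|z-e_i\|_q\le r\}.$$
Then $h^{(i)}\in U$ and $R(h^{(i)})\le\tau$.

Let $z=tx+h$ be a boundary point of $U$, and put $\Delta=\|h-e_i\|_q$. Then $h_i=1$ and $|t|\|x\|_q\ge(r-\Delta)_+$. By (14) and (16),
$$\|z\|_1\ge(1-o(1))\,\tau\left(\sqrt{1+\Delta^2}+r(r-\Delta)_+\right)\ge(1-o(1))\,\tau\sqrt{1+r^2}.$$
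The last inequality holds because $\sqrt{1+\Delta^2}$ has slope at most $r$ on $[0,r]$. Since $\|z\|_q=(1+r^q)^{1/q}$, we conclude that
$$R(z)\ge(1-o(1))\,\tau\,\frac{(1+r^2)^{1/2}}{(1+r^q)^{1/q}} .$$

The fraction is a constant larger than one, because $q>2$. Proposition 1(c) therefore gives an $\epsilon$-well in $\mathbb RU$ for all $\epsilon\le\epsilon_0(q,\kappa)$. Every point of this well has its unique largest entry at $i$. Different indices thus give different wells, and $W_q(\epsilon)\ge N-k$. This completes the proof of Theorem 3. ∎

## 5 Conclusion

We described how the exponent shapes the landscape of $q$-ratio sparsity minimization for Gaussian matrices. The expected number of local minimizers is exponential for every finite $q>1$, with a rate that decays like $2/q$. The number of wells of fixed relative depth changes abruptly at $q=2$, from exponential to linear.

Several questions remain open. Theorem 2 concerns the expectation, and we have not shown that $M_q$ is exponentially large with high probability when $q>2$. For $q\le2$, our lower bound on the number of wells requires $N/m$ to exceed a constant. We do not know whether $\mathbb EM_q$ is also monotone on $(1,2)$. Finally, these counts do not determine which well an algorithm reaches when it starts from the $\ell_1$ solution.
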